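# How Wide Must a Sensitive Debate Be? The Optimal Trade-off Between Width and Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent protocols for AI debate verify a claim by splitting it recursively into $q$ sub-claims. Their cost is the product of the fractional block sensitivities of the steps. For general aggregation rules they also take time exponential in $q$, so the steps must be narrow. We ask how cheap the *best* decomposition of a claim can be at a given width, and show that the answer is governed by the exponent $\gamma=\log_2\frac{q}{q-1}$.

A claim with certificate complexity $C$ costs at least $C^\gamma$, however it is decomposed. A claim with fractional block sensitivity $R$ and $m$ minimal sensitive blocks can be decomposed at cost $O(R\log^\gamma 2m)$, which is tight up to an absolute constant at every width. In particular, a two-thirds majority of $N$ human judgments costs $\Theta(N^\gamma)$.

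For computational problems, width plays the role of interaction. At polynomial cost, width $q$ simulates $q$ Arthur–Merlin rounds, given advice, and is simulated by $O(q\log q)$ rounds. Finally, satisfiability on $n$ variables has explicit decompositions of cost $(\frac q{q-1})^{(1+\varepsilon)n}$. The base is optimal under the Nondeterministic Strong Exponential Time Hypothesis.

## 1 Introduction

AI debate aims to let a person supervise work that is too large for them to check [ICA18]. One system, Alice, defends a claim by breaking it into sub-claims. Another, Bob, selects one of these for further scrutiny. The process ends at a question that the person can answer unaided.

Bob may be unable to tell which sub-claim is false. Prover-estimator debate [BIP+25] and the fractional block sensitivity (FBS) debate of Li, Xun, Chen and Brown-Cohen [LXCB26] address this by requiring each step to be *stable*. If each of $d$ steps has fractional block sensitivity at most $\rho$, then a Bob who samples sub-claims with suitable probabilities exposes a false claim with probability at least $\rho^{-d}$. The cost $\rho^d$ is optimal for a fixed tree whose steps have sensitivity $\rho$ and whose leaves ask distinct questions [LXCB26].

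Alice, however, chooses the tree, and she must choose a narrow one. A step with $q$ sub-claims gives Bob a linear program with up to $2^q$ constraints. The estimator in [BIP+25] also has size exponential in $q$, and that paper usually takes $q$ to be constant.

To see why this matters, take the running example of both papers: Alice asserts that most of $N$ studies support a hypothesis, and two thirds of them do. Argued in a single step of width $N$, this costs at most $4$. Now allow only three sub-claims per step. Alice could name a bare majority of supporting studies and bisect the list, at cost about $N/2$. Can she do better? More generally, *does a stable claim always have a stable argument made of narrow steps?* To our knowledge this question has not been studied.

### 1.1 Our Results

All logarithms are base 2. For $q\ge2$ put
$$\gamma=\gamma_q=\log\frac q{q-1},\qquad\text{so that}\qquad \frac1q\le\gamma\le\frac2q .$$
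Let $K_q$ be the least cost of a width-$q$ decomposition of a claim, where the sensitivity threshold may vary from level to level. Suppose the claim has certificate complexity $C$, fractional block sensitivity $R$, and $m$ minimal sensitive blocks. Theorems 4.1 and 5.1 give
$$C^{\gamma}\;\le\;K_q\;\le\;40\,R\,(\log 2m)^{\gamma}.$$
For every $q$ there are claims that attain the lower bound, and claims that attain the upper bound up to an absolute constant.

The majority claim therefore costs $\Theta(N^{0.585\ldots})$ at width three. Width $\Theta(\log N)$ is necessary and sufficient for every claim about $N$ judgments to have cost $O(R)$. At that width Bob's linear program has size polynomial in $N$.

Section 6 requires sub-claims to be short strings and steps to be checkable in polynomial time. Write $\mathsf{Stable}[q]$ for the languages that have such decompositions of width $q$ and polynomial cost. We prove
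$$\mathsf{AM}[q]\cap\mathsf{coAM}[q]\subseteq\mathsf{Stable}[q]/\mathrm{poly},\qquad \mathsf{Stable}[q]\subseteq\mathsf{AM}[q\log q]\cap\mathsf{coAM}[q\log q].$$
Constant width gives exactly $\mathsf{NP}\cap\mathsf{coNP}$, while polynomial width with advice reaches $\mathsf{PSPACE}$. For satisfiability, branching on variables costs a factor of $2$ per variable. We lower this to essentially $q/(q-1)$ and show that the improvement is conditionally optimal.

### 1.2 Technical Overview

**Arguing by corroboration.** Our constructions repeat one step: offer $q$ sub-claims, any two of which establish the parent. If the parent is false, at least $q-1$ of them are false, so the step costs $q/(q-1)=2^\gamma$. A tree of $h$ such steps costs $2^{\gamma h}$, and its root can be true only if $2^h$ leaves are true.

With random spot checks at the leaves, each level squares the probability that a false claim passes. A union bound then makes the argument valid in every case. With evaluations of a polynomial at the leaves, $2^h$ correct values determine the polynomial, and no randomness is needed.

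**No step does better.** Corroboration doubles the size of a certificate at cost $2^\gamma$. We show that every step of width $q$ satisfies
$$C(\text{parent})^\gamma\le\sum_i t_i\,C(\text{child}_i)^\gamma,$$
where $t$ is Bob's dual solution. The difficulty is that the weights and the certificate sizes can both be very uneven. We reduce the inequality to a statement about filling a knapsack at random, which we prove by induction on $q$.

## 2 Related work

Stability was introduced in [BIP+25], and [LXCB26] gave the protocol that we use. Both papers take a stable decomposition as a hypothesis. Springer and van Wijland [SW26] remove the exponential dependence on width from prover-estimator debate for gates that admit an optimization oracle, under a semantic assumption. They treat the supply of stable arguments as a separate problem. Fractional certificates come from query complexity [Aar08, Tal13, GSS16].

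The amplification in Section 4 is Valiant's method [Val84]. Boppana [Bop85] proved limits on that method in terms of formula size, and Cohen et al. [CDI+13] used formulas of small threshold gates to build multiparty protocols. We measure such formulas by their product of sensitivities. At $q=2$ our two bounds recover, up to a constant, the classical logarithmic gap between integral and fractional covers [Lov75].

Section 6 uses three further known ideas:

- fixing a verifier's coins by a union bound [New91, AG21];
- extracting a tree of accepting transcripts from a special-sound protocol (see [ACK21]);
- sum-check [LFKN92], with Williams's univariate encoding of a block of variables [Wil16].

Our main new tool is the sharp inequality of Lemma 5.2. It shows that the exponent these methods reach cannot be improved by any choice of aggregators.

## 3 Preliminaries

### 3.1 Certificates and fractional block sensitivity

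A *claim* is a function $f:\{0,1\}^N\to\{0,1\}$ of $N$ human judgments. The actual judgments are $\alpha\in\{0,1\}^N$. We assume that the claim under debate is nonconstant.

A set $B\subseteq[N]$ is a *sensitive block* if flipping $\alpha$ on $B$ changes $f$. A *certificate* is a set that meets every sensitive block, and $C_\alpha(f)$ is the least size of one. A *fractional certificate* is a vector $t\ge0$ with $t(B):=\sum_{i\in B}t_i\ge1$ for every sensitive block $B$. By duality, the least possible $\|t\|_1$ is the fractional block sensitivity $\operatorname{fbs}_\alpha(f)$.

### 3.2 Decompositions and their cost

**Definition 3.1.** A *width-$q$ decomposition* of $f$ at $\alpha$ is a finite tree with a claim $f_u$ at each node $u$ and with $f$ at the root. Each node is of one of three kinds.

1. A *leaf* carries a single judgment or its negation.
2. An *internal node* has at most $q$ children $u_i$ and an aggregator $\phi_u$, with $f_u=\phi_u(f_{u_1},f_{u_2},\dots)$ on all inputs. It also carries a fractional certificate $t_u$ for $\phi_u$ at the values that the children take on $\alpha$.
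3. An *idle node* has weight zero in its parent's fractional certificate and is not expanded.

If $\rho_1,\dots,\rho_d\ge1$ and $\|t_u\|_1\le\rho_k$ for every internal node on the $k$th level, the decomposition has *cost* $\prod_k\rho_k$. We write $K_q(f,\alpha)$ for the infimum of the cost over all width-$q$ decompositions.

In FBS debate, Alice announces values for the children that are consistent with her value for the parent. Bob finds a fractional certificate $t$ at the announced values, rejects if $\|t\|_1>\rho_k$, and moves to child $i$ with probability $t_i/\|t\|_1$. (If $t=0$, the aggregator is constant and the matter is settled.)

An honest Alice who holds a decomposition always wins. If her value for the parent is wrong, the wrongly answered children form a sensitive block, and Bob enters it with probability at least $1/\rho_k$. A false claim is therefore caught with probability at least the reciprocal of the cost. This is the analysis of [LXCB26].

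Definition 3.1 relaxes their setup in two ways that leave this analysis intact. Nodes that Bob never visits need not be expanded, and the threshold may depend on the level. Remark 5.6 shows that the second change can save a great deal.

### 3.3 Two kinds of step

A *witness step* applies when a claim $g$ implies that the parent $f$ has the value $b$. Its children are $g$ and "$f=b$ and $g$ is false." The aggregator outputs $b$ if either child is true, and $1-b$ otherwise. When $g$ is true, the only sensitive block is $\{1\}$. The unique optimal fractional certificate is then $(1,0)$, so the step costs $1$ and the second child is idle.

A *corroboration step* has $q$ children and is true when at least two of them are true. At the all-true input every sensitive block has size at least $q-1$. The weights $1/(q-1)$ are feasible, so the step costs $2^\gamma$. A *corroboration tree of height $h$* is a complete $q$-ary tree of $h$ levels of these steps.

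## 4 Construction

**Theorem 4.1.** Let $R=\operatorname{fbs}_\alpha(f)$, and let $m$ be the number of minimal sensitive blocks of $f$ at $\alpha$. For every $q\ge2$,
$$K_q(f,\alpha)\le40\,R\,(\log2m)^\gamma\qquad\text{and}\qquad K_q(f,\alpha)\le160\,R^{1-\gamma}(N\log6R)^\gamma .$$

We first record what a corroboration tree achieves.

**Lemma 4.2.** If the root of a corroboration tree of height $h$ is true, then at least $2^h$ of its leaves are true. If the leaf values are $2^h$-wise independent and each is true with probability at most $q^{-2}$, then the root is true with probability at most $2^{-2^h}$.

*Proof.* Start at a true root and repeatedly choose two true children. This gives a complete binary subtree with $2^h$ true leaves. There are $\binom q2^{2^h-1}\le(q^2/2)^{2^h}$ complete binary subtrees, and each has all its leaves true with probability at most $(q^{-2})^{2^h}$. ∎

**Lemma 4.3.** Let $\mathcal B$ be a family of $m$ sets such that every sensitive block contains a member of $\mathcal B$. Let $t\ge0$ satisfy $t(B)\ge1$ for all $B\in\mathcal B$. Then $K_q(f,\alpha)\le40\|t\|_1(\log2m)^\gamma$.

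*Proof.* Let $D$ be the least power of two with $D\ge5\|t\|_1$. Let $h\ge0$ be least with $2^h\ge\log2m$. We build a random claim $g$ in three stages, using fresh randomness throughout. Fix $B\in\mathcal B$, and let $\beta$ be $\alpha$ flipped on $B$.

1. A *spot check* draws $D$ indices from the distribution $t/\|t\|_1$ and asserts that those judgments agree with $\alpha$. As a tree of binary ANDs it costs $D\le10\|t\|_1$. It is true at $\beta$ with probability at most $e^{-5}<1/64$.

2. A *panel* asserts that at least $\lceil q/2\rceil$ of $q$ spot checks are true. At the all-true input its sensitive blocks have size more than $q/2$, so this step costs at most $2$. A panel is true at $\beta$ with probability at most $2^q64^{-q/2}=4^{-q}\le q^{-2}$.

3. The claim $g$ is a corroboration tree of height $h$ with panels at its leaves. These levels cost $2^{\gamma h}\le2(\log2m)^\gamma$. By Lemma 4.2, $g$ is true at $\beta$ with probability at most $1/(2m)$.

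By a union bound, some outcome $g$ is false at all $m$ of the points $\beta$. Since $g$ is monotone in the set of judgments that agree with $\alpha$, it is false whenever a sensitive block is flipped. So $g$ implies $f=f(\alpha)$, and a witness step joins $f$ to $g$.

Every node of $g$ is true at $\alpha$, so the costs listed above apply. Their product is at most $40\|t\|_1(\log2m)^\gamma$. ∎

*Proof of Theorem 4.1.* Let $t$ be an optimal fractional certificate. The first bound is Lemma 4.3 applied to the minimal sensitive blocks.

For the second, note that $1\le R\le N$ and put $k=\lceil N/R\rceil\le2N/R$. Let $\mathcal B$ consist of all $k$-element sets together with the sensitive blocks of size less than $k$. Adding $R/N$ to each coordinate of $t$ gives a vector of total weight $2R$ that has weight at least $1$ on each member of $\mathcal B$. Moreover $|\mathcal B|\le(eN/k)^k\le(eR)^k$, so $\log2|\mathcal B|\le(2N/R)\log6R$. Now apply Lemma 4.3. ∎

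## 5 Lower Bound

We prove a bound that adds up over disjoint groups of judgments. This form is needed to match the dependence on $R$ in Theorem 4.1. For $V\subseteq[N]$, let $f|_V$ be $f$ with the judgments outside $V$ fixed to their values in $\alpha$.

**Theorem 5.1.** For every $q\ge2$ and all pairwise disjoint $V_1,\dots,V_r\subseteq[N]$,
$$K_q(f,\alpha)\ge\sum_{j=1}^rC_\alpha(f|_{V_j})^\gamma .$$
In particular, $K_q(f,\alpha)\ge C_\alpha(f)^\gamma$.

The proof rests on the following lemma. Its exponent is best possible. If all $q$ items have size $W/2$, at most one fits, so some item is omitted with probability at least $1-1/q=2^{-\gamma}$.

**Lemma 5.2 (Random knapsack).** Let $q\ge2$, $c_1,\dots,c_q\ge0$ and $W>0$. There is a random set $S\subseteq[q]$ such that $\sum_{i\in S}c_i<W$ always, and
$$\Pr[i\notin S]\le(c_i/W)^{\gamma_q}\quad\text{for every } i .$$

*Proof.* We scale so that $W=1$ and use induction on $q$.

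For $q=2$ we have $\gamma_2=1$. If $c_1+c_2<1$, take $S=\{1,2\}$. Otherwise take $S=\{i\}$ with probability $\max\{0,1-c_i\}$ for $i=1,2$, and $S=\varnothing$ with the remaining probability. The two probabilities sum to at most $1$.

Let $q\ge3$. Write $\gamma=\gamma_q$ and $\theta=\gamma_{q-1}$, so that $0<\gamma<\theta\le1$. Let $x=c_1$ be the largest size. If $x=0$, take $S=[q]$. If $x\ge1$, omit item 1 and apply the induction hypothesis, using $\min\{1,c^\theta\}\le c^\gamma$. So assume $0<x<1$.

With probability $x^\gamma$, omit item 1 and pack the other items by induction with capacity $1$. Otherwise include item 1 and pack the others with capacity $1-x$. Any other item, of size $y\le x$, is then omitted with probability at most
$$p(y)=x^\gamma y^\theta+(1-x^\gamma)\min\Big\{1,\Big(\frac y{1-x}\Big)^\theta\Big\}.$$
We must show $p(y)\le y^\gamma$. This is clear at $y=0$. On $(0,1-x]$ the ratio $p(y)/y^\gamma$ is a constant multiple of $y^{\theta-\gamma}$, so it is increasing. It therefore suffices to treat the two cases below. Both use the function
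$$\sigma(u)=\frac{u^{\gamma/\theta}-1}{u-1},$$
which is decreasing because $u^{\gamma/\theta}$ is concave.

*Case 1: $x\le1/2$ and $y=x$.* After division by $x^{\gamma+\theta}$, the inequality $p(x)\le x^\gamma$ rearranges to $\sigma(x^{-\theta})\le(1-x)^\theta$. Indeed,
$$\sigma(x^{-\theta})\le\sigma(2^\theta)=\frac{2^\gamma-1}{2^\theta-1}=\frac{q-2}{q-1}=2^{-\theta}\le(1-x)^\theta .$$

*Case 2: $x>1/2$ and $1-x\le y\le x$.* Here the minimum in $p(y)$ equals $1$, and $p(y)\le y^\gamma$ rearranges to $\sigma(y^\theta)\le x^\gamma$. If $y\ge1/2$, then
$$\sigma(y^\theta)\le\sigma(2^{-\theta})=\frac{q-1}q=2^{-\gamma}\le x^\gamma .$$
If $y<1/2$, write $y=e^{-s}$. Then
$$\frac{1-\sigma(y^\theta)}y=e^{(1-\theta)s}\cdot\frac{e^{(\theta-\gamma)s}-1}s\cdot\frac s{1-e^{-\theta s}} .$$
Each factor is positive and nondecreasing in $s$, and at $y=1/2$ the product equals $2/q$. Hence $\sigma(y^\theta)\le1-2y/q$. The concave function $(1-y)^\gamma$ agrees with $1-2y/q$ at $y=0$ and at $y=1/2$. Therefore
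$$\sigma(y^\theta)\le1-2y/q\le(1-y)^\gamma\le x^\gamma .\qquad∎$$

*Proof of Theorem 5.1.* Fix a decomposition and a set $V$, and put $c_u=C_\alpha(f_u|_V)$. We claim that every internal node satisfies
$$c_u^\gamma\le\sum_it_{u,i}\,c_{u_i}^\gamma. \tag{1}$$

Assume $c_u>0$. Draw $S$ from Lemma 5.2 with sizes $c_{u_i}$ and capacity $c_u$, padding with items of size zero if there are fewer than $q$ children. Take a smallest certificate of $f_{u_i}|_V$ for each $i\in S$. The union of these has size less than $c_u$, so it is not a certificate of $f_u|_V$. Thus some input changes $f_u$ and changes no child in $S$.

The children that this input does change form a sensitive block of $\phi_u$ disjoint from $S$. So $\sum_{i\notin S}t_{u,i}\ge1$ for every outcome $S$. Taking expectations gives $1\le\sum_it_{u,i}(c_{u_i}/c_u)^\gamma$, which is (1).

Define the *weight* of a leaf to be the product of the $t_{u,i}$ along its path from the root. Idle nodes contribute nothing to (1). A leaf has $c_u=1$ if its judgment lies in $V$, and $c_u=0$ otherwise. Iterating (1) shows that $C_\alpha(f|_V)^\gamma$ is at most the total weight of the leaves whose judgments lie in $V$. Now sum over $V_1,\dots,V_r$. The total weight of all leaves is at most $\prod_k\rho_k$. ∎

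The proof bounds the total leaf weight. Setting thresholds node by node would therefore not evade it.

**Corollary 5.3 (Tightness).** Let $q\ge2$.

1. A corroboration tree on distinct judgments has $K_q=C^\gamma$ at the all-true input.
2. Let $N$ be an odd multiple of $3$. The majority of $N$ judgments, two thirds of which are true, has $(N/2)^\gamma\le K_q\le160(N+1)^\gamma$.
3. The first bound of Theorem 4.1 is tight up to an absolute constant. The second is tight up to a factor $O((\log6R)^\gamma)$.

*Proof.* In (1), a tree of height $h$ has $C=2^h$ and is itself a decomposition of cost $2^{\gamma h}$. In (2), we have $C=(N+1)/2$, $R\le4$ and $m\le2^N$.

For (3), take the AND of $r$ majorities on disjoint sets of $2k-1$ judgments, at the all-true input. Theorem 5.1 gives $K_q\ge rk^\gamma$. Here $R\le2r$ and $N\le2rk$, so $K_q\ge R^{1-\gamma}N^\gamma/4$. If $k\ge\log r$, then $\log2m\le3k$, and so $K_q\ge R(\log2m)^\gamma/6$. ∎

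We can also estimate the cost of each individual claim. Call the $k$th level *branching* if $\rho_k\ge q/(q-1)$.

**Lemma 5.4 (Pruning).** A decomposition of cost $K$ has at most $(\log K)/\gamma$ branching levels. On every other level, each nonzero $t_u$ can be replaced by the indicator of its largest coordinate without raising the cost.

*Proof.* Each branching level contributes a factor of at least $2^\gamma$ to $K$. On any other level, the coordinates of $t_u$ other than the largest sum to at most $(1-1/q)\|t_u\|_1<1$. So every sensitive block contains the largest coordinate. ∎

**Corollary 5.5.** Let $\Lambda$ be the minimum of $\|t\|_1|\operatorname{supp}t|^\gamma$ over all fractional certificates $t$ of $f$ at $\alpha$. Then
$$\Lambda^{1/\log2q}\le K_q(f,\alpha)\le80\Lambda .$$

*Proof.* For the upper bound, apply Lemma 4.3 to the intersections of the sensitive blocks with $\operatorname{supp}t$. There are at most $2^{|\operatorname{supp}t|}$ of them.

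For the lower bound, prune a decomposition of cost $K$. Let $t_i$ be the total weight of the leaves that ask judgment $i$. By induction up the tree, an input that changes the root changes leaves of total weight at least $1$. So $t$ is a fractional certificate. It has $\|t\|_1\le K$ and $|\operatorname{supp}t|\le q^{(\log K)/\gamma}$. Hence $\Lambda\le K^{1+\log q}$. ∎

**Remark 5.6.** Suppose that all $d$ levels must share one threshold $\rho$, and that $f$ has two disjoint sensitive blocks. Then $\rho\ge2$. Otherwise, any node changed by both blocks would have a child of positive weight changed by both, and this would continue down to a leaf. Also $q^d\ge C_\alpha(f)$, because the leaves form a certificate. Thus $\rho^d\ge C_\alpha(f)^{1/\log q}$. For the majority claim, varying the threshold lowers the exponent from at least $1/\log q$ to $\Theta(1/q)$.

## 6 Efficient Decompositions

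We now charge for computation and replace the human by a polynomial-time judge. Let $q=q(n)$ be computable in time $\operatorname{poly}(n)$, with $2\le q\le\operatorname{poly}(n)$.

A *claim system* of width $q$ for a language $L$ has claims that are strings of length $\operatorname{poly}(n)$, each with a truth value. It provides polynomial-time algorithms that:

- map $x$ to a root claim with truth value $L(x)$;
- compute thresholds $\rho_1,\dots,\rho_d\ge1$, where $d\le\operatorname{poly}(n)$;
- accept or reject a proposed step, and evaluate its aggregator;
- compute an optimal fractional certificate of that aggregator at given values;
- judge a claim, returning either its truth value or "unknown."

The aggregator of every accepted step must map the children's truth values to the parent's. Every root claim must have a decomposition made of accepted steps, whose computed fractional certificates obey the thresholds and whose leaves the judge decides. The fourth algorithm exists automatically when $q=O(\log n)$. For our two kinds of step it is a closed formula at every width.

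Let $\mathsf{Stable}[q]$ be the class of languages that have a claim system of width $q$ and cost $\operatorname{poly}(n)$. In $\mathsf{Stable}[q]/\mathrm{poly}$, the algorithms may also read advice of polynomial length.

Let $\mathsf{AM}[r]$ be the class of languages that have public-coin proofs with $O(r)$ rounds. We use two standard facts. Such proofs can be given perfect completeness with $O(1)$ extra rounds [FGM+89]. Parallel repetition lowers their soundness error exponentially [BM88].

**Theorem 6.1.** $\mathsf{AM}[q]\cap\mathsf{coAM}[q]\subseteq\mathsf{Stable}[q]/\mathrm{poly}$, with the single threshold $\rho=q/(q-1)$.

*Proof.* Take a perfectly complete proof for $L$ with $r=O(q)$ rounds and soundness error at most $q^{-2r}/2$. In each round Merlin sends a message $w$ and Arthur sends a random $a\in\{0,1\}^\ell$.

Let $\tau$ be a transcript of $j$ rounds, including the input. Call $\tau$ *doomed* if Merlin's best acceptance probability from $\tau$ is at most $q^{-2(r-j)}/2$. A complete doomed transcript is rejected. If $\tau$ is doomed and $j<r$, then by Markov's inequality, for every $w$,
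$$\Pr_a[(\tau,w,a)\text{ is not doomed}]\le q^{-2}.$$

There are at most $2^P$ pairs $(\tau,w)$, for some $P=\operatorname{poly}(n)$. Take $h=O(\log n)$ with $2^h>P$. Label the leaves $v$ of a corroboration tree of height $h$ with $2^h$-wise independent uniform strings $a_v\in\{0,1\}^\ell$. For this it suffices to evaluate a random polynomial of degree less than $2^h$ over a binary field with at least $\max\{2^\ell,q^h\}$ elements. The polynomial has a description of length $\operatorname{poly}(n)$.

For a pair $(\tau,w)$, give leaf $v$ the value "$(\tau,w,a_v)$ is not doomed." By Lemma 4.2 and a union bound, some polynomial makes the root false for every $w$ and every incomplete doomed $\tau$. That polynomial is the advice.

Define claims $[\tau]$ by backward induction. For complete $\tau$, the claim says that Arthur accepts, and the judge decides it. For incomplete $\tau$, it says that for some $w$ the corroboration tree with leaves $[\tau,w,a_v]$ has a true root. The nodes of these trees are also claims, named by $\tau$, $w$ and their position. For every $w$, we accept the witness step from $[\tau]$ to the root of its tree. We also accept the corroboration steps inside the trees. All these steps are valid by definition.

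By backward induction and monotonicity, $[\tau]$ is false whenever $\tau$ is doomed. If Merlin wins from $\tau$ with probability $1$, then by the same induction his best message gives a tree in which every node is true. So $[x]$ has truth value $L(x)$. When $x\in L$, it has a decomposition with $r(h+1)$ levels, each of cost at most $q/(q-1)$.

Do the same for the complement of $L$. Allow the root claim to be reduced either to the first system's $[x]$ or to the negation of the second system's $[x]$. The total cost is at most $2^{\gamma(1+r(h+1))}=2^{O(\log n)}$. ∎

Together with [Sha92], this shows that every language in $\mathsf{PSPACE}$ has polynomial cost at some polynomial width, given advice. The next theorem is the converse direction.

**Theorem 6.2.** If $L$ has a claim system of width $q$ and cost $K$, then $L$ and its complement can be decided in nondeterministic time $K^{1/\gamma}\operatorname{poly}(n)$. Moreover,
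$$\mathsf{Stable}[q]\subseteq\mathsf{AM}[q\log q]\cap\mathsf{coAM}[q\log q].$$

*Proof.* Consider a step with fractional certificate $t$. Let $J$ be a smallest set of children such that $\sum_{i\notin J}t_i<1$. Then $J\subseteq\operatorname{supp}t$. If the announced values are correct on $J$, the wrong ones cannot form a sensitive block, so the parent's value is correct.

If $J\ne\varnothing$, apply Lemma 5.2 with unit sizes and capacity $|J|$. By the minimality of $J$, every outcome $S$ has $\sum_{i\notin S}t_i\ge1$. Taking expectations gives $|J|\le\|t\|_1^{1/\gamma}$. A nondeterministic machine can therefore guess the steps, follow only the children in $J$, and judge the leaves. It meets at most $K^{1/\gamma}$ nodes on each level.

For the second statement, let $K=\operatorname{poly}(n)$ and let Arthur play Bob, pruning as in Lemma 5.4. There are $O(q\log n)$ branching levels. In each round, Merlin sends the whole pruned subtree below the current claim through the next $h=\lceil\log n/\log q\rceil$ branching levels. This subtree has polynomial size, since $q^h\le qn$. Arthur checks all its steps and samples a path through it.

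The protocol has $O(q\log q)$ rounds and always accepts a correct value. By Section 3.2 it rejects a wrong value with probability at least $1/K$, or $1/(2K)$ after rounding the sampling probabilities. Parallel repetition completes the proof. ∎

For constant $q$ it follows that $\mathsf{Stable}[q]=\mathsf{NP}\cap\mathsf{coNP}$. The reverse inclusion needs only a single witness step.

Our last result is explicit and uses no advice. The Nondeterministic Strong Exponential Time Hypothesis (NSETH) [CGI+16] states that for each $\varepsilon>0$ there is a $k$ such that unsatisfiability of $k$-CNFs on $n$ variables is not in nondeterministic time $2^{(1-\varepsilon)n}$.

**Theorem 6.3.** Fix $\varepsilon>0$. For large $n$, satisfiability of formulas with $n$ variables and size $s\le\operatorname{poly}(n)$ has a claim system of width $q$, with the single threshold $q/(q-1)$ and depth at most $(1+\varepsilon)n$. Under NSETH, there is a $k$ for which $k$-SAT has no claim system of width $q$ and cost at most $(\frac q{q-1})^{(1-\varepsilon)n}$.

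*Proof.* The second statement follows from Theorem 6.2, since $(\frac q{q-1})^{1/\gamma}=2$.

For the first, put $b=\lceil2(\log s+2)/\varepsilon\rceil$. Split the variables into $r=\lceil n/b\rceil$ blocks of size $b$, adding dummy variables if needed. Let $I=\{0,\dots,2^b-1\}$. Let $\psi_1,\dots,\psi_b$ be the rational polynomials of degree less than $2^b$ that map each element of $I$ to its binary digits.

Arithmetize the formula and substitute $\psi_1(X_j),\dots,\psi_b(X_j)$ for the $j$th block. The resulting polynomial $P(X_1,\dots,X_r)$ has degree less than $2^h$ in each variable, where $h=b+\lceil\log s\rceil$. The formula is satisfiable exactly when $\sum_{y\in I^r}P(y)\ne0$.

Let $[a_1,\dots,a_j;v]$ be the claim
$$\sum_{y\in I^{r-j}}P(a_1,\dots,a_j,y)=v .$$
A witness step reduces either answer about satisfiability to a claim with $j=0$. The judge decides claims with $j=r$.

For $j<r$, Alice proposes a polynomial $g$ of degree less than $2^h$ with $\sum_{y\in I}g(y)=v$. Form the corroboration tree of height $h$ whose leaves are
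$$[a_1,\dots,a_j,a;\,g(a)],\qquad a=0,\dots,q^h-1 .$$
Suppose its root is true. By Lemma 4.2, $g$ then agrees with $\sum_{y\in I^{r-j-1}}P(a_1,\dots,a_j,X,y)$ at $2^h$ points. The two polynomials are therefore equal, and $[a_1,\dots,a_j;v]$ is true. So the witness step from this claim to the root is valid for every such $g$. When Alice proposes the correct polynomial, every node of the tree is true.

Since $2^h=\operatorname{poly}(n)$, the correct polynomials and their values have polynomially many bits. Longer proposals are rejected. The depth is at most
$$1+r(h+1)\le1+\Big(\frac nb+1\Big)(b+\log s+2)\le\Big(1+\frac\varepsilon2\Big)n+O(\log n).\qquad∎$$

## 7 Discussion and Open Problems

At width $q$, stability can reduce the cost of a fully written argument to its $\gamma_q$-th power and no further. Constant-width stable debate thus offers at most a polynomial saving over writing out a certificate. That saving is available even for satisfiability, whose usual recursion has no slack. For protocol design, our constructions suggest letting the threshold vary by level, and letting Alice offer redundant sub-claims of which any two suffice.

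Our lower bounds concern the cost that local sensitivities certify. This is the number of repetitions that the analysis of FBS debate prescribes. A checker who notices repeated questions and reasons about the whole tree may need far fewer queries; for the majority claim a constant number is enough. There is no conflict with the lower bound of [LXCB26], which assumes distinct leaves. Corollary 5.3 shows that without this assumption, even the best narrow tree can cost polynomially more than the queries needed to verify its root.

Several questions remain. Theorem 4.1 is probabilistic, and it does not say how a bounded judge could confirm its first witness step. Is there an explicit construction with exponent $\gamma$, even for majority? Is the factor $(\log6R)^\gamma$ in that theorem necessary? Finally, can the advice in Theorem 6.1, or the factor $\log q$ in Theorem 6.2, be removed?
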